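# Conjugate gradient methods with sufficient descent and trust-region property: a sharp threshold at √2 under Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient methods for empirical risk minimization are often designed so that every direction has sufficient descent, $g^Td=-\|g\|^2$, and the trust-region property, $\|d\|\le C\|g\|$. With a Wolfe line search this gives $O(\kappa\log(1/\varepsilon))$ iterations on strongly convex problems, the rate of steepest descent. We determine when any direction rule of this kind can be faster. If $C<\sqrt2$, there are Wolfe parameters for which no rule is faster, even on a known quadratic in two variables. At $C=\sqrt2$, a three-term rule needs only $o(\kappa)\log(1/\varepsilon)$ iterations, for all Wolfe parameters and all Wolfe steps. If $C>\sqrt2$, the optimal order $\sqrt\kappa$ is attainable on quadratics up to logarithms. For $C$ close to one, we prove the steepest descent lower bound even for methods that have unlimited memory and choose their own Wolfe steps or use exact line search.

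**Keywords** Three-term conjugate gradient · Sufficient descent · Trust-region property · Wolfe line search · Complexity lower bound

## 1 Introduction

Training a learning model usually means minimizing an empirical risk

$$\min_x\ f(x)=\frac1M\sum_{i=1}^M f_i(x). \tag{1.1}$$

Gradient descent is slow when this problem is ill conditioned. Conjugate gradient (CG) directions have therefore been combined with variance reduction in CGVR (Jin et al. 2018), SCGA (Kou and Yang 2022) and SATCG (Ouyang et al. 2024). Ouyang et al. base the expected advantage of their method on two properties of its direction: sufficient descent and a trust-region bound.

We ask whether a method with these two properties can depend on the condition number more favorably than steepest descent. Under the Polyak–Łojasiewicz condition alone, no first-order method can (Yue et al. 2023). We therefore study the setting in which acceleration is possible: strongly convex objectives with exact gradients.

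### 1.1 Conjugate gradient methods and line search

Let $x_{k+1}=x_k+\alpha_kd_k$ and $g_k=\nabla f(x_k)$. Modifying the three-term formula of Zhang et al. (2007), Ouyang et al. use

$$d_k=-g_k+\frac{(y_k^Tg_k)d_{k-1}-(d_{k-1}^Tg_k)y_k}{\mu_1\|y_k\|\|d_{k-1}\|+\mu_2\|y_k\|\|g_k\|+\|g_{k-1}\|^2},\qquad y_k=g_k-g_{k-1}. \tag{1.2}$$

For a constant $C$ independent of the problem, this direction satisfies

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|. \tag{1.3}$$

Other methods impose such conditions as safeguards (Kimiaei and Babaie-Kafaki 2026). Up to scaling, (1.3) says that the angle between $d_k$ and $-g_k$ is at most $\arccos(1/C)$.

The standard conditions on the step are those of Wolfe (1969), with $0<\eta<\sigma<1$:

$$f(x_{k+1})\le f(x_k)+\eta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

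Earlier lower bounds concern either the worst admissible direction or particular constructions of the direction. De Klerk et al. (2017) found the exact rate of the worst direction in a cone under exact line search. Das Gupta et al. (2023) gave examples on which the PRP and FR methods do no better than steepest descent. Kuruzov et al. (2026) proved lower bounds for exact subspace minimization with prescribed forms of memory.

These results do not identify the best rate compatible with (1.3). That condition alone does not force the steepest descent rate. Even for $C=1$, the silver steps of Altschuler and Parrilo (2025) replace the condition number $\kappa$ by $\kappa^{0.7865}$, although they need not satisfy (1.4).

## 2 Motivation and algorithm

A *direction rule* chooses $d_k$ deterministically from the problem constants and the iterates, values and gradients seen so far. As usual in CG theory, a guarantee for a rule must hold for every sequence of Wolfe steps. A *method* also chooses its steps, deterministically, and may evaluate $f$ and $\nabla f$ anywhere on the current search line. Memory is unlimited in both cases.

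The number $\sqrt2$ has a geometric source. Split a gradient into a part along a valley and a part across it. The longer part is within $45^\circ$ of the gradient. Hence, for $C\ge\sqrt2$, a rule can always either follow the valley or move directly toward its floor. For smaller $C$ it may be unable to do either.

The valley is unknown, so our algorithm estimates it by a convex combination $v$ of past gradients. This aggregation comes from the conjugate subgradient method of Wolfe (1975). The direction has the three-term form studied by Narushima et al. (2011),

$$d=-g+\beta v-\beta\frac{g^Tv}{\|g\|^2}g. \tag{2.1}$$

Below, $g$ is the current gradient, and $L$ and $\kappa$ are as in Section 3.

**Algorithm 1**

Set $E=(\log\kappa)^{\eta/24}$ and $\nu=E^{-3-8/\eta}$.

1. *(New stage.)* Set $G=\|g\|/2$. Stop if $G=0$.
2. *(New run.)* Set $v=g$, $n=0$ and $F=f(x)$.
3. While $\|v\|>\eta G/2$ and $v^T(g-v)\le-\nu\|v\|(\|g\|+\|v\|)$, update
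$$v\leftarrow v+\frac{\nu\|v\|}{\|g\|+\|v\|}(g-v).$$
4. Form $d$ by (2.1), using the first applicable choice.
   - *Gradient step:* if $\|v\|\le\eta\|g\|/2$, take $\beta=0$.
   - *Parallel step:* if $2(g^Tv)^2\ge\|g\|^2\|v\|^2$, take $\beta=-\|g\|^2/(g^Tv)$, so that $d=\beta v$.
   - *Orthogonal step:* take $\beta=\|g\|^2g^Tv/(\|g\|^2\|v\|^2-(g^Tv)^2)$, so that $d^Tv=0$.
5. Take any Wolfe step along $d$, and increase $n$ by one.
6. If $\|g\|\le G$, go to 1. Otherwise, if $F-f(x)>EnG^2/L$, go to 2. Otherwise go to 3.

Parallel and orthogonal steps use the longer component of $-g$. Thus Algorithm 1 satisfies (1.3) with $C=\sqrt2$.

Section 3 proves the complexity bounds, and Section 4 applies them to learning problems.

### 2.1 Contributions

◇ We prove that $\sqrt2$ is the exact threshold for improving on steepest descent under all Wolfe line searches (Theorems 3.1 and 3.2).

◇ On quadratics, the optimal exponent of $\kappa$ drops from $1$ to $1/2$ across this threshold (Theorem 3.3).

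◇ For $C$ close to one, control of the line search does not help. Every method using Wolfe or exact steps needs $\Omega(\kappa\log(1/\varepsilon))$ iterations (Theorem 3.4).

## 3 Properties and complexity of the methods

**Assumption 3.1** The gradient of $f$ is $L$-Lipschitz.

**Assumption 3.2** The function $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge3$.

Both assumptions hold throughout. Write $f^*=\min f$. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* satisfies $f(x)-f^*\le\varepsilon(f(x_0)-f^*)$. Put $s_k=x_{k+1}-x_k$ and $\Delta_k=f(x_k)-f(x_{k+1})$. We begin with the classical estimate.

**Lemma 3.1** *Under (1.3) and (1.4),*

$$\Delta_k\ge\frac\eta C\|g_k\|\|s_k\|,\qquad L\|s_k\|\ge\|g_{k+1}-g_k\|\ge\frac{1-\sigma}{C}\|g_k\|. \tag{3.1}$$

*Each step multiplies $f-f^*$ by at most $1-2\eta(1-\sigma)/(C^2\kappa)$.*

*Proof* The Wolfe conditions give $\Delta_k\ge\eta\alpha_k\|g_k\|^2$ and $(g_{k+1}-g_k)^Td_k\ge(1-\sigma)\|g_k\|^2$. Apply $\|d_k\|\le C\|g_k\|$ to obtain (3.1). Then use $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$. ∎

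Below the threshold, the line search can preserve the steepest descent zigzag (Akaike 1959) against every choice of directions.

**Theorem 3.1** *Let $1\le C<\sqrt2$ and $\tau=\sqrt{C^2-1}$. Suppose that $\sigma\ge\tau$, $\eta\le(1-\tau)/2$ and $\kappa'=\kappa(1-\tau)/(1+\tau)>1$. Take*

$$f(u,w)=\tfrac12(\mu u^2+Lw^2),\qquad x_0=(1/\mu,1/L).$$

*For every direction rule satisfying (1.3), there are strong Wolfe steps such that*

$$f(x_k)\ge\Big(\frac{\kappa'-1}{\kappa'+1}\Big)^{2k}f(x_0)\qquad\text{for all }k.$$

*Proof* We keep the two gradient coordinates equal in absolute value. By scaling and reflection, assume $g=(1,1)$. Then (1.3) gives $d=-(1-t,1+t)$ with $|t|\le\tau$. Choose

$$\alpha=\frac{2}{L(1+t)+\mu(1-t)}.$$

The new gradient is $g'=\rho(1,-1)$, where

$$\rho=\frac{L(1+t)-\mu(1-t)}{L(1+t)+\mu(1-t)}\in\Big[\frac{\kappa'-1}{\kappa'+1},1\Big).$$

We have $g^Td=-2$ and $|g'^Td|=2\rho|t|\le2\sigma$. The decrease is $\alpha(1-\rho t)\ge2\eta\alpha$. So the step is a strong Wolfe step, and it multiplies $f$ by $\rho^2$. ∎

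We next analyze one run of Algorithm 1. Rescale so that $L=G=1$, and number the iterates of the run from zero. Through Theorem 3.2, constants depend only on $\eta$ and $\sigma$, and $a\lesssim b$ means $a\le O(b)$. We may assume that $E$ is large, because Lemma 3.1 covers bounded $\kappa$.

Consider only indices at which the run has not yet ended. They satisfy

$$\|g_k\|>1,\qquad f(x_0)-f(x_k)\le Ek. \tag{3.2}$$

We may assume that $k=1$ is such an index. Then (3.1) gives $\|g_0\|\lesssim\sqrt E$.

A *block* is a maximal interval of these indices on which $v$, as it stands after Step 3, is constant. If a block contains a parallel step, then $\|v\|>\eta/2$. Step 3 therefore guarantees throughout that block that

$$-\frac{v^T(g_k-v)}{\|v\|}\le\nu(\|g_k\|+\|v\|). \tag{3.3}$$

Combine the tangent planes of $f$ with the same weights as the gradients in $v$. This gives an affine function $\ell\le f$ with gradient $v$. The function $W=f-\ell$ is nonnegative, convex and $1$-smooth, and it is fixed within a block.

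**Lemma 3.2** *There are $O(\nu^{-2}\log E)$ blocks, and $\|v\|\lesssim\sqrt E$. A gradient or orthogonal step lowers $W$ by at least $\Delta_k/2$. A parallel step points along $-v$ and raises $W$ by at most $O(\Delta_k)$. At the first index $m$ of a block, $W(x_m)\lesssim Em$.*

*Proof* An update in Step 3 multiplies $\|v\|^2$ by at most $1-2\nu^2+\nu^2$. Updates stop once $\|v\|\le\eta/2$. This proves the first assertion.

A step changes $W$ by $-\Delta_k-v^Ts_k$. For an orthogonal step the second term vanishes. For a gradient step, $\Delta_k\ge\eta\|g_k\|\|s_k\|\ge2\|v\|\|s_k\|$.

For a parallel step, $\|g_k\|<2\|v\|/\eta$, so (3.3) gives $g_k^Tv\ge\|v\|^2/2$. The step thus points along $-v$, and $\|v\|\|s_k\|\le2\|g_k\|\|s_k\|\lesssim\Delta_k$.

Finally, $W$ starts at zero, and Step 3 does not increase its value at the current point. The last assertion follows from (3.2). ∎

Call an index *steep* if $\|g_k\|\ge E$. At a steep index the algorithm takes a gradient step. A parallel step can land high on the side of the valley. The next lemma shows that almost all of this increase in $W$ is removed while the gradient is still steep.

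**Lemma 3.3** *Suppose that step $k$ is parallel, and that the first non-steep index $j>k$ lies in the same block. Then*

$$W(x_j)-W(x_k)\lesssim E^{-2}\Delta_k.$$

*If $j=k+1$, then $W(x_j)-W(x_k)\le O(E^{-2}\Delta_k)-c$ for a constant $c>0$.*

*Proof* By (3.1) and (3.2), $\|s_k\|\lesssim\Delta_k$. If $j=k+1$, smooth convexity, (3.3) and (3.1) give

$$W(x_j)-W(x_k)\le(g_j-v)^Ts_k-\tfrac12\|g_j-g_k\|^2\le2\nu E\|s_k\|-c.$$

This proves the second assertion.

In general, for $k<i\le j$ put

$$w_i=W(x_i)-W(x_k),\qquad R_i=\nu\|s_k\|+\sum_{k<l<i}\|s_l\|.$$

The $w_i$ decrease, and we may assume $w_j>0$. Convexity and (3.3) give

$$w_i\le(g_i-v)^T(x_i-x_k)\le(\|g_i\|+\|v\|)R_i. \tag{3.4}$$

Put $a=\eta/4$. For $k<i<j$, step $i$ is a gradient step. Lemma 3.2 and (3.4) yield

$$w_i-w_{i+1}\ge\frac\eta2\|g_i\|\|s_i\|\ge a\,w_i\frac{R_{i+1}-R_i}{R_i}.$$

Since $1-au\le(1+u)^{-a}$ for $u\ge0$, the product $w_iR_i^a$ is nonincreasing. Now $R_j\ge w_j/(2E)$ by (3.4), and $w_{k+1}\lesssim\Delta_k$ by Lemma 3.2. Hence

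$$w_j^{1+a}\le(2E)^aw_{k+1}(\nu\|s_k\|)^a\lesssim(\nu E)^a\Delta_k^{1+a}.$$

The choice of $\nu$ gives $(\nu E)^{a/(1+a)}=E^{-2}$. ∎

**Lemma 3.4** *A run has at most $\exp(E^{23/\eta})=\kappa^{o(1)}$ steps.*

*Proof* Consider a block $[m,n]$. A step from a steep index decreases $f$ by at least $cE^2$. By (3.2), the block has $O(1+n/E)$ steep indices.

Let $N$ count the steps within the block for which neither endpoint is steep. If $N>0$, sum the changes in $W$ from $m$ to the last non-steep index. Group each parallel step with the steep steps immediately following it. Lemmas 3.2 and 3.3 give

$$0\le W(x_m)-cN+O(E^{-2})\sum_{k<n}\Delta_k.$$

Thus $N\lesssim Em+n/E$, and consequently $n-m\lesssim1+Em+n/E$. For large $E$ this implies $n+2\lesssim E(m+1)$.

There are $O(E^{6+16/\eta}\log E)$ blocks. The run length is therefore at most $\exp(O(E^{6+16/\eta}\log^2E))$, which proves the claim. ∎

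**Theorem 3.2** *For all $0<\eta<\sigma<1$ and every choice of Wolfe steps, Algorithm 1 finds an $\varepsilon$-solution in*

$$O\Big(\frac{\kappa}{(\log\kappa)^{\eta/24}}\log\frac1\varepsilon\Big)$$

*iterations. Consequently, a rule satisfying (1.3) with complexity $o(\kappa)\log(1/\varepsilon)$ exists for every pair of Wolfe parameters if and only if $C\ge\sqrt2$.*

*Proof* Return to the original scale, and let $D=f(x_0)-f^*$. A stage with threshold $G$ starts with gap at most $\min\{D,2G^2/\mu\}$. Every run of the stage except the last decreases $f$ by more than $EG^2/L$ per step on average. By Lemma 3.4, the stage has length at most

$$E^{-1}\min\{LD/G^2,2\kappa\}+\kappa^{o(1)}.$$

Each threshold is at most half the previous one, and the first satisfies $G^2\le LD/2$. So there are $O(\log\kappa)$ stages with $G^2>\mu D$, and a geometric sum bounds their total length by $O(\kappa/E)$. Another $O(\log(1/\varepsilon))$ stages, each of length $O(\kappa/E)$, give an $\varepsilon$-solution.

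The necessity of $C\ge\sqrt2$ is Theorem 3.1. ∎

On a quadratic, the gain above the threshold is much larger. Splitting the spectrum at $\sqrt{L\mu}$ gives two independent problems with condition number at most $\sqrt\kappa$. One of their gradients is always within $45^\circ$ of the full gradient. To use this without knowing the Hessian, we need an almost invariant subspace.

**Lemma 3.5** *Fix $0<\delta<1$ and let $\kappa$ be large. Let $A$ be symmetric with spectrum in $[1/\kappa,1]$, and let $w\ne0$. For some $n=O_\delta(\sqrt\kappa\log\kappa)$, one can compute from $w,Aw,\dots,A^nw$ a subspace $V$ of their span whose orthogonal projector $P$ satisfies*

$$\|(I-P)w\|\le\delta\|w\|,\qquad\|(I-P)As\|\le\delta\|As\|\quad(s\in V).$$

*Proof* We use the following fact (Gilyén et al. 2019, Lemma 29, applied to $\sqrt\lambda$). For $0<a<b\le1$ and $0<\zeta<1/2$, some polynomial in $\lambda$ of degree $O(\log(1/\zeta)/(\sqrt b-\sqrt a))$ has modulus at most one on $[0,1]$, is within $\zeta$ of one on $[0,a]$, and is within $\zeta$ of zero on $[b,1]$.

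Assume $\|w\|=1$. Put $J=\lceil16/\delta^2\rceil$ and $\zeta=\kappa^{-10}$. Cover the spectrum by the cells $(\rho^{-i-1},\rho^{-i}]$, where $\rho^J=1+\delta/4$. For some residue of $i$ modulo $J$, the corresponding cells carry at most $1/J$ of $\|w\|^2$. The procedure can try all residues and test the first conclusion.

These cells separate $O(\log\kappa)$ bands. Enlarge each band to the geometric midpoints of the adjacent separating cells. A difference of two of the polynomials above gives $p_i$, of modulus at most two, which is within $2\zeta$ of one on band $i$ and within $2\zeta$ of zero outside its enlargement.

Put $b_i=p_i(A)w$, and let $b_i^\circ$ be its spectral projection onto the enlarged band. The $b_i^\circ$ have disjoint spectral supports, and $\|b_i-b_i^\circ\|\le2\zeta$. Keep the $b_i$ of norm at least $1/\kappa$, and let $V$ be their span. Then

$$\Big\|w-\sum b_i\Big\|\le3/\sqrt J+O(\kappa^{-1}\log\kappa)\le\delta.$$

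For $s=\sum c_ib_i$ put $s^\circ=\sum c_ib_i^\circ$. If $\lambda_i$ is the left endpoint of enlarged band $i$, then

$$\Big\|As^\circ-\sum c_i\lambda_ib_i^\circ\Big\|\le\frac\delta4\|As^\circ\|,\qquad |c_i|\le2\kappa^2\|As^\circ\|.$$

Replacing $b_i^\circ$ by $b_i$ causes errors $o(1)\|As^\circ\|$. Since $\sum c_i\lambda_ib_i\in V$, the second conclusion follows. ∎

**Theorem 3.3** *Fix $C>\sqrt2$ and $0<\eta<\sigma<1$. There is a direction rule satisfying (1.3) which, on every quadratic and with every choice of Wolfe steps, finds an $\varepsilon$-solution in*

$$O(\sqrt\kappa\,\log^3\kappa\,\log(1/\varepsilon))$$

*iterations.*

*Proof* Assume $L=1$ and $\kappa$ large; for bounded $\kappa$ use steepest descent. Let $A$ be the Hessian and $G=\|g_0\|$. It suffices to reach $\|g\|\le G/(2\sqrt\kappa)$ in $O(\sqrt\kappa\log^3\kappa)$ steps, since this divides the gap by four and the rule can restart. By monotonicity, gradients have norm at most $\sqrt\kappa\,G$ and steps have length at most $2\kappa G$. All directions below are scaled so that $g^Td=-\|g\|^2$.

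Choose $\delta>0$ with $C^2(1-49\delta^2)\ge2$, and take $n$ from Lemma 3.5. Let $q_1,q_2,\dots$ be the Lanczos vectors of $A$ and $g_0$. Write

$$\mathcal K_m=\operatorname{span}(q_1,\dots,q_m),\qquad a_i=q_i^TAq_i,\qquad\beta_i=q_{i+1}^TAq_i.$$

*Exploration.* We maintain $x_k=\bar x+\xi$ with $\bar x\in x_0+\mathcal K_m$, $m\le k$ and $\xi\in\mathcal K_k$. The rule knows $A$ on $\mathcal K_k$. It therefore knows $q_{k+1}$ and $\bar g=\nabla f(\bar x)\in\mathcal K_{m+1}$.

Let $h$ be the longer of the components of $\bar g$ in $\mathcal K_m$ and along $q_{m+1}$. Search along

$$-(h/\|h\|+\kappa^{-10}q_{k+1}).$$

Add the first part of the step to $\bar x$ and the second to $\xi$. Increase $m$ if $h$ was along $q_{m+1}$. The step has a nonzero $q_{k+1}$-component, so the gradient difference reveals $Aq_{k+1}$. During the first $\kappa$ steps, $\|\xi\|\le4\kappa^{-8}G$. The direction is thus within $45^\circ+o(1)$ of $-g$, and (1.3) holds.

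We claim that $m$ can increase on only $O(\log\kappa)$ consecutive steps. Suppose it increases to $i$, and put $z_i=|q_i^T\bar g|$ before the step. Then $G/(4\sqrt\kappa)\le z_i\le2\sqrt\kappa\,G$. The first Wolfe condition reads $s^TAs\le2(1-\eta)|g^Ts|$. Allowing for the perturbation, $\bar x$ moves by at most $(2-\eta)z_i/a_i$. Hence, after the step,

$$|q_{i+1}^T\bar g|\le(2-\eta)(\beta_i/a_i)z_i.$$

The elimination pivots $l_i$ of the Lanczos matrix lie in $[1/\kappa,1]$ and satisfy

$$a_{i+1}=l_{i+1}+\beta_i^2/l_i\ge2\beta_i\sqrt{l_{i+1}/l_i}.$$

By telescoping, a product of $j$ consecutive ratios $\beta_i/a_i$ is at most $2^{-j}\kappa^{3/2}$. Thus $j$ consecutive increases multiply $z_i$ by at most $(1-\eta/2)^j\kappa^{3/2}$. This proves the claim.

After $O(n\log^2\kappa)$ steps we therefore have

$$k-m\ge(n+1)\lceil\log_2(2\kappa)\rceil. \tag{3.5}$$

Exploration ends here. It ends earlier if the Lanczos process terminates, since $A$ is then known on the whole Krylov space.

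*Descent.* Let $g^0$ be the current gradient. Apply Lemma 3.5 to $w=\bar g$, and move only within $V$ until the gradient norm has halved. Since $\xi$ is negligible, during this round

$$\|(I-P)g\|\le2\delta\|g^0\|+\delta\|g-g^0\|\le7\delta\|g\|.$$

Split $V$ according to whether the eigenvalues of $PAP|_V$ exceed $\kappa^{-1/2}$. The restriction of $f$ separates into two quadratics, each with condition number at most $\sqrt\kappa$. Search along the longer of their negative gradients. Its norm is at least $\|g\|/C$, so (1.3) holds.

By Lemma 3.1, the step multiplies the gap of the selected quadratic by at most $1-c/\sqrt\kappa$. The other gap is unchanged. Both gaps start at most $\kappa\|g^0\|^2/2$, and a selected gap is at least $\|g^0\|^2/(8C^2)$. Hence the round takes $O(\sqrt\kappa\log\kappa)$ steps.

A round increases $m$ by at most $n+1$. By (3.5), the rule has enough information for $\lceil\log_2(2\kappa)\rceil$ rounds, and these reach the required gradient norm. ∎

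Up to logarithms, this matches the lower bound for all first-order methods on quadratics (Nemirovski and Yudin 1983).

Theorem 3.1 used unfavorable steps. We now show that, in a narrow cone, even the best Wolfe steps cannot help. We use the resisting-oracle principle of Nemirovski and Yudin with a perturbed Euclidean norm. At every iterate, its gradient tilts into a previously unseen coordinate. The tilt makes the next step miss the floor of the valley, which in turn activates the next tilt.

Put $b=(1-\sigma)/16$. Let $\delta>0$ be sufficiently small in terms of $\sigma$, and let $0<\mu\le\delta^3$. Unless stated otherwise, constants below depend only on $\sigma$, not on $\delta$.

Take orthonormal vectors $e_0,\dots,e_N$, and let $P_j$ project onto $\operatorname{span}(e_j,\dots,e_N)^\perp$. For $x=(t,y)$ with $t\in\mathbb R$, define

$$p_j(y)=\|P_jy\|+b\,e_j^Ty-\delta\,e_{j-1}^Ty\qquad(1\le j\le N),$$

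$$p(y)=\max\{(1+\delta^2)\|y\|,\ p_1(y),\dots,p_N(y)\},$$

$$\varphi(y)=\min_z\Big\{\frac{p(z)^2}{2}+\frac{\|y-z\|^2}{2\delta^3}\Big\},\qquad f(x)=\frac\mu2\|x\|^2+\varphi(y). \tag{3.6}$$

**Lemma 3.6** *The function (3.6) is $\mu$-strongly convex and $2\delta^{-3}$-smooth, with $f^*=0$. Moreover,*

$$\tfrac14\|y\|^2\le\varphi(y)\le\|y\|^2,\qquad\|\nabla f(t,y)-(\mu t,y)\|\le2b\|y\|. \tag{3.7}$$

*If $y\perp e_j$ for all $j>i$, then $\varphi(y)$ and $\nabla\varphi(y)$ are determined by $y,e_0,\dots,e_{i+1}$.*

*Proof* The function $p$ is convex and positively homogeneous. It is at least $\|\cdot\|$, and its Lipschitz constant is at most $\sqrt{1+b^2}+\delta\le1+b^2$. Standard properties of the Moreau envelope give the smoothness and the bounds on $\varphi$.

Let $z$ be the minimizer in (3.6). Then $\|z\|\le\|y\|$ and

$$\nabla\varphi(y)=(y-z)/\delta^3=p(z)\xi,\qquad\xi\in\partial p(z).$$

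In particular, $\|y-z\|=O(\delta^3\|y\|)$. Homogeneity gives $\xi^Tz=p(z)\ge\|z\|$, so

$$\|p(z)\xi-z\|^2\le p(z)^2(\|\xi\|^2-1)\le3b^2\|z\|^2.$$

This proves (3.7).

For the last assertion, assume $y\ne0$. If $j\ge i+2$, then $p_j(y)=\|y\|$, and hence $p_j(z)<p(z)$. Deleting these pieces leaves the minimum and minimizer unchanged. Let $Z=\operatorname{span}(y,e_0,\dots,e_{i+1})$. Each remaining $P_j$ maps $Z$ into itself, so the remaining problem is invariant under reflection in $Z$. Its unique minimizer thus lies in $Z$. On $Z$, the remaining pieces depend only on $e_0,\dots,e_{i+1}$. ∎

**Theorem 3.4** *For every $\sigma\in(0,1)$ there is $C_0(\sigma)>1$, and for every $\eta\in(0,\sigma)$ there is a constant $B$, with the following property. Let a method satisfy (1.3) with $C\le C_0$, and let each of its steps be a Wolfe step or an exact line minimization. For every $\kappa>B$ and every $K$, there are a function on $\mathbb R^{2K+3}$ satisfying Assumptions 3.1 and 3.2 and a starting point such that*

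$$f(x_k)-f^*\ge\frac12\Big(1-\frac B\kappa\Big)^k(f(x_0)-f^*)\qquad(0\le k\le K).$$

*Proof* Take $C_0=\sqrt{1+\delta^2}$, so that $\|d+g\|\le\delta\|g\|$. By scaling, assume $L=2\delta^{-3}$ and $\mu=L/\kappa$. Use (3.6) with $N=K+1$ and $x_0=(1/\mu,-e_0)$.

Fix $e_0$ and $e_1$. When the method announces $d_k$, choose $e_{k+2}$ orthogonal to the earlier $e_j$ and to the $y$-parts of $d_0,\dots,d_k$. The dimension permits this. By Lemma 3.6, all values and gradients on the search line are then determined. The answers are therefore consistent with one final function, and the $y$-part of $x_k$ is orthogonal to $e_j$ for $j>k$.

Write $x_k=(t,y)$, $r=\|y\|$, $q=(\mu t,y)$ and $S=\|q\|$. Primes denote the next iterate. We prove by induction that

$$e_k^Ty\le-b^2S,\qquad p_j(y)\le r\quad(1\le j\le k). \tag{3.8}$$

This holds for $k=0$.

*The direction.* By (3.8), $S\le r/b^2$ and $p_{k+1}(y)\ge(1+b^2\delta)r$. Every other piece is at most $(1+\delta^2)r$. Hence only $p_{k+1}$ is active at the minimizer in (3.6). It follows that

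$$d=-(\mu t,\ y+br\,e_{k+1})+O(\delta r). \tag{3.9}$$

*The step length.* Consider any $\alpha>0$ that does not increase $f$ and satisfies the second Wolfe condition. By convexity of $\|x\|^2$,

$$\tfrac14\|y'\|^2\le\varphi(y)+\alpha\|\mu x\|\|d\|=O((1+\alpha)r^2).$$

Since $\|y'\|\ge\alpha r/2-r$, we get $\alpha=O(1)$.

The second Wolfe condition and (3.7) give $\|g'-g\|\ge\frac34(1-\sigma)S=12bS$. On the other hand, (3.7) gives

$$\|g'-g\|\le(1+2b)\|q'-q\|+4bS.$$

Thus $\|q'-q\|\ge7bS$. Since $\mu|t'-t|=O(\mu S)$, we conclude that

$$\|y'-y\|\ge6bS,\qquad3b\le\alpha\le O(1). \tag{3.10}$$

*The induction step.* By (3.10), $S'\le2S+\|y'-y\|\le\|y'-y\|/(2b)$. By (3.9),

$$-e_{k+1}^Ty'\ge\tfrac b2\|y'-y\|\ge b^2S'.$$

This is the first part of (3.8) at the next iterate.

For the second part, write $y'=(1-\alpha)y-\alpha br\,e_{k+1}+O(\delta r)$. Then

$$r'=r\sqrt{(1-\alpha)^2+\alpha^2b^2}+O(\delta r). \tag{3.11}$$

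For $j\le k$, the piece $p_j$ does not depend on the $e_{k+1}$-coordinate. That coordinate contributes negatively to $p_{k+1}$. Using (3.8) when $\alpha\le1$, and the Lipschitz bound when $\alpha>1$, we obtain for all $j\le k+1$

$$p_j(y')\le O(\delta r)+\begin{cases}(1-\alpha)r,&\alpha\le1,\\[2pt](\alpha-1)\sqrt{1+b^2}\,r,&\alpha>1.\end{cases}$$

The square of the main term in (3.11) exceeds the squares of these two main terms by $\alpha^2b^2r^2$ and $(2\alpha-1)b^2r^2$, respectively. By (3.10), $r'-p_j(y')\ge cr-O(\delta r)>0$. This proves (3.8).

*The rate.* From here on, constants may also depend on $\eta$, and $\mu$ is sufficiently small. By (3.10), a Wolfe step decreases $f$ by at least $3b\eta\|g\|^2$. So does an exact step, because the second Wolfe condition fails for all $\alpha<3b$. Consequently,

$$\varphi(y')\le\varphi(y)-cS^2+O((\mu|t|+\mu r)S)\le(1-c')\varphi(y)+O((\mu t)^2).$$

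Also $t'\ge t-O(S)$. Choose a sufficiently large constant $H$. If $t>0$ and $\varphi(y)\le H(\mu t)^2$, these inequalities give

$$t'\ge(1-O(\mu\sqrt H))t,\qquad\varphi(y')\le(1-c'/2)H(\mu t)^2\le H(\mu t')^2.$$

Both conditions hold initially, so $t_k\ge(1-O(\mu))^k/\mu$. Finally, $f(x_k)\ge\mu t_k^2/2$ and $f(x_0)\le1/\mu$. Since $\mu=2\delta^{-3}/\kappa$, the theorem follows. ∎

## 4 Applications to machine learning models

**Least squares.** The objective in Theorem 3.1 is a least-squares risk with two samples, and Theorem 3.3 covers every strongly convex least-squares or ridge regression problem. The drop from $\kappa$ to $\sqrt\kappa$ therefore already occurs in linear regression.

**The direction of Ouyang et al.** The matrix $dy^T-yd^T$ has norm at most $\|d\|\|y\|$. Thus (1.2) satisfies (1.3) with $C=\sqrt{1+\mu_1^{-2}}$, which is below the threshold whenever $\mu_1>1$. Their experiments use $\mu_1=2$. For this value, with $\sigma\ge1/2$ and $\eta\le1/4$, no direction rule with the same constant can guarantee a linear rate better than

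$$\Big(\frac{\kappa-3}{\kappa+3}\Big)^2$$

per iteration under Wolfe steps. SATCG itself uses an Armijo-type search, which our theorems do not cover.

**Variance-reduced methods.** For $M=1$, the SAGA and SVRG estimators equal the gradient. Our lower bounds therefore restrict any guarantee for their CG variants under (1.3) and (1.4) that includes this case.

**Step-size selection.** Taking $C=1$ in Theorem 3.4 shows that no deterministic selection among Wolfe steps improves the order of complexity of gradient descent, however adaptive the selection is.

## 5 Conclusion

Under arbitrary Wolfe line searches, sufficient descent and the trust-region property permit an improvement on steepest descent exactly when $C\ge\sqrt2$. Above this value, they permit the optimal rate on quadratics up to logarithms. In sufficiently narrow cones, the classical estimate remains optimal even with unlimited memory and full control of the Wolfe step.

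The upper bounds locate the threshold and are not proposed as practical solvers. The proved gain of Algorithm 1 is only a small power of $\log\kappa$, and the rule of Theorem 3.3 relies on exact arithmetic. We have not determined whether a fixed $C\ge\sqrt2$ permits a polynomial gain on nonquadratic functions. The exact threshold for exact line search is also left open.
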